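\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OCC}{\textup{OCC1N}}
\newcommand{\PVD}{\textup{PVD}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\KS}{\mathcal{K}}
\DeclareMathOperator{\skel}{skel}

\begin{document}
\title{Testing for Renamability via Deepest Occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
   This paper gives a short proof of a theorem of Brandl, Ferm\"uller,
   and Salzer: renamability of a finite clause set to \emph{Horn} or to
   \OCC\ is decidable in polynomial time, while renamability to \PVD\ is
   NP-complete. All three classes turn out to impose the same condition:
   in each of certain groups of symbol occurrences, some deepest member
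   is negative. For Horn and \OCC\ the groups are pairs. If a renaming
   exists, a classical minimality argument finds one after a single
   saturation under hyper-resolution, without splitting.
\end{abstract}

\section{Introduction}

Hyper-resolution decides satisfiability for several classes of first order
clause sets, among them \OCC\ and \PVD~\cite{FLTZ}. Like the class of Horn
sets, these classes treat positive and negative literals differently.
A clause set may therefore enter such a class when some predicate symbols
are \emph{renamed}, i.e., when all literals with these symbols change
sign. Call a renaming \emph{admissible} if it achieves this, and call the
clause set \emph{renamable} if it has an admissible renaming. We prove the
results of Brandl, Ferm\"uller, and Salzer~\cite{BFS} in the following form.

\begin{theorem}
   Fix one of the classes Horn, \OCC, and \PVD.
   \begin{enumerate}
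   \item[(a)] From a finite clause set $\CS$ one can compute in polynomial
      time a propositional clause set $\kappa(\CS)$ whose models are
      precisely the admissible renamings of~$\CS$.
   \item[(b)] One saturation of $\kappa(\CS)$ under hyper-resolution
      decides whether $\CS$ is renamable. If it is, an admissible renaming
      can be read off the saturated set without further inferences.
   \item[(c)] For Horn and \OCC\ the whole procedure takes polynomial time.
   \item[(d)] Renamability to \PVD\ is NP-complete.
   \end{enumerate}
\end{theorem}

The propositional encoding for Horn is due to Lewis~\cite{Lewis}.%
\footnote{For Horn, more specialized algorithms achieve linear time; see
e.g.~\cite{Hebrard,delVal}. As in~\cite{BFS}, only polynomial bounds are
proved here.}
The encoding for \PVD\ and the reduction behind~(d) come from~\cite{BFS}.
We keep these and simplify the two remaining parts of that paper.

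First, \OCC\ is encoded there by three families of clauses, which deal
with non-linear literals, shared variables, and term depth. We observe that
\OCC\ is just the condition defining \PVD, imposed on \emph{two occurrences
at a time}. One rule then encodes all three classes, and the size of the
groups it is applied to explains the difference in complexity.

Second, renamings are obtained in~\cite{BFS} by alternately splitting
clauses and saturating again. This relies on the completeness of
hyper-resolution and on the model building method of~\cite{FL}. We take
instead any minimal set of symbols that meets all positive clauses of the
saturated set. A few lines then justify both the test and the extraction.
The idea of this step is classical: it goes back to Robinson's completeness
argument for hyper-resolution~\cite{Robinson}. See also~\cite{Bezem} and,
for the connection between hyper-resolution and minimal models,~\cite{SMR}.
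The only result we use without proof is that satisfiability of
propositional CNFs with non-empty clauses is NP-complete~\cite{Cook,Karp}.

Section~\ref{sec:notions} introduces the encoding rule, which is applied to
Horn and \OCC\ in section~\ref{sec:pairs} and to \PVD\ in
section~\ref{sec:pvd}. This yields (a) and~(d).
Section~\ref{sec:extract} proves (b) and~(c).

\section{Basic Notions}\label{sec:notions}

A clause is a finite set of literals; it is \emph{Krom} if it has at most
two. The \emph{skeleton} $\skel(L)$ of a literal $L$ is the propositional
literal that remains when the arguments of $L$ are erased.
A \emph{renaming} of a clause set $\CS$ is a set $\sigma$ of predicate
symbols of~$\CS$. It acts by reversing the sign of each literal whose
predicate symbol is in~$\sigma$. We also read $\sigma$ as the propositional
interpretation that makes just its members true. Thus $\sigma(L)$ is
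negative iff $\sigma\models\skel(L)$.

An occurrence of a symbol in a clause has a \emph{sign}, namely that of its
literal, and a \emph{depth}, the number of function symbols above it.
In particular, predicate symbols occur at depth~$0$. A \emph{group} is a
non-empty set of occurrences in one clause, and a \emph{pair} is a group
with two members. A group $G$ is \emph{dominated} if at least one of its
deepest members is negative. We encode $G$ by the propositional clause
\[
   \kappa(G)=\{\,\skel(L)\mid
      \text{the literal $L$ contains a deepest member of $G$}\,\}.
\]
A renaming changes nothing but signs, and it never merges literals, being
its own inverse. Hence
\begin{equation}\label{eq:rule}
   \text{$G$ is dominated after renaming by $\sigma$}
   \quad\text{iff}\quad \sigma\models\kappa(G).
\end{equation}

For each class we shall specify groups, independently of signs, such that
$\CS$ is in the class iff all of them are dominated. We let $\kappa(\CS)$
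consist of the corresponding clauses $\kappa(G)$. By~\eqref{eq:rule}, its
models are the admissible renamings.

\section{Testing for Renamability to Horn and \OCC}\label{sec:pairs}

\begin{definition}
   A clause set is \emph{Horn} if none of its clauses has two positive
   literals. It belongs to \OCC\ if, for each clause $C$ and each
   variable~$v$,
   \begin{description}
   \item[\normalfont(OCC1)] $v$ has at most one positive occurrence
      in~$C$, and
   \item[\normalfont(OCC2)] no positive occurrence of $v$ in $C$ is deeper
      than a negative one.
   \end{description}
\end{definition}

\begin{example}\label{ex:occ}
   Let $\CS$ consist of $C_1=\{P(x),Q(x),\neg R(f(x))\}$ and
   $C_2=\{\neg P(y),R(y)\}$, and suppose that we aim at \OCC.
   Of the first two occurrences of~$x$, one must become negative, and either
   will do. This gives the clause $\{P,Q\}$. Of the first and the third, again
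   one must be negative, but now (OCC2) does not allow it to be only the
   shallower one. This gives $\{\neg R\}$. Treating all pairs in this way
   we obtain $\{\{P,Q\},\{\neg R\},\{\neg P,R\}\}$.
\end{example}

\begin{proposition}\label{prop:pairs}
   A clause set is Horn iff every pair of occurrences of predicate symbols
   is dominated. It is in \OCC\ iff every pair of occurrences of one and
   the same variable is dominated.
\end{proposition}

\begin{proof}
   A pair is not dominated iff both members are positive, or one is
   negative and the other is positive and strictly deeper. For occurrences
   of a variable, these are exactly the situations excluded by (OCC1) and
   (OCC2), respectively. For predicate symbols only the first can arise,
   and it means that the clause has two positive literals.
\end{proof}

For both classes, then, $\kappa(\CS)$ consists of at most quadratically many
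Krom clauses, each found by comparing two depths. This proves~(a) for Horn
and \OCC.%
\footnote{The correctness of the three families $\kappa_1,\kappa_2,\kappa_3$
in~\cite[Proposition~2]{BFS} follows as well. Each of their clauses
contains one of ours. Conversely, a pair within one literal gives a clause
of~$\kappa_1$, and a pair at equal depth in different literals gives a clause
of~$\kappa_2$. Any other pair gives a resolvent of a clause of~$\kappa_2$ and
a clause of~$\kappa_3$.}

\section{Testing for Renamability to \PVD}\label{sec:pvd}

\begin{definition}
   A clause set belongs to \PVD\ if for every positive occurrence of a
   variable in a clause, that clause has a negative occurrence of the same
   variable which is at least as deep.
\end{definition}

\begin{example}
   In the clause $C_1$ of example~\ref{ex:occ} we now compare all three
   occurrences of $x$ at once. Only the deepest one matters, so $C_1$
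   contributes the single clause $\{\neg R\}$.
\end{example}

\begin{proposition}[cf.~\cite{BFS}]\label{prop:pvd}
   A clause set is in \PVD\ iff, for each clause $C$ and each variable $v$
   of~$C$, the group of all occurrences of $v$ in $C$ is dominated.
\end{proposition}

\begin{proof}
   If some deepest occurrence of $v$ is negative, it serves for all
   positive occurrences of~$v$. If all deepest occurrences are positive, no
   negative occurrence serves for them.
\end{proof}

There is one group per clause and variable, so (a) holds for \PVD, too.
Renamability is in NP, since we can guess $\sigma$ and evaluate
$\kappa(\CS)$. For hardness, take a propositional CNF $\KS$ with non-empty
clauses and, as in~\cite{BFS}, form $\CS$ by writing $P(x)$ for each
atom~$P$. Every literal of $\CS$ contains $x$ at depth~$0$, so
$\kappa(\CS)=\KS$. Thus $\KS$ is satisfiable iff $\CS$ is renamable to \PVD,
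which proves~(d).

\section{Extracting a Renaming}\label{sec:extract}

Let $\KS$ be a finite propositional clause set over $n$ atoms. A clause is
\emph{positive} if it is a (possibly empty) set of atoms. The positive
clauses in the saturation of $\KS$ under hyper-resolution form the least
set $H$ closed under the rule
\begin{equation}\label{eq:hyper}
   \frac{\{\neg P_1,\dots,\neg P_k\}\cup D\in\KS
         \qquad P_i\in E_i\in H\ \ (1\le i\le k)}
        {D\cup(E_1\setminus\{P_1\})\cup\dots\cup(E_k\setminus\{P_k\})\in H},
\end{equation}
where $D$ is positive and the $P_i$ are distinct atoms. The case $k=0$ puts
the positive clauses of $\KS$ into~$H$. A \emph{transversal} is a set of
atoms that meets every clause of~$H$. One exists iff $\emptyset\notin H$.

\begin{example}
   The encoding in example~\ref{ex:occ} leads to
   $H=\{\{P,Q\},\{Q,R\},\{Q\}\}$. The only minimal transversal is $\{Q\}$,
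   and renaming $Q$ does take $\CS$ into \OCC. The larger transversal
   $\{P,Q\}$ is not admissible, as it makes both literals of $C_2$ positive.
\end{example}

\begin{proposition}[cf.~\cite{Robinson}]\label{prop:min}
   Every model of $\KS$ is a transversal. Every inclusion-minimal
   transversal is a model of~$\KS$.
\end{proposition}

\begin{proof}
   Suppose a model meets all $E_i$ in~\eqref{eq:hyper}. Either it meets some
   $E_i\setminus\{P_i\}$, or it contains all $P_i$ and therefore meets~$D$.
   The first claim follows by induction on derivations.

   Suppose a minimal transversal $\sigma$ falsifies a clause
   $\{\neg P_1,\dots,\neg P_k\}\cup D$ of~$\KS$, with $D$ positive. Then
   $\sigma$ contains all $P_i$ and misses~$D$. As $\sigma\setminus\{P_i\}$ is
   not a transversal, some $E_i\in H$ has $E_i\cap\sigma=\{P_i\}$.
   Now~\eqref{eq:hyper} yields a clause of $H$ that $\sigma$ misses,
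   a contradiction.
\end{proof}

Take $\KS=\kappa(\CS)$. By~(a) and proposition~\ref{prop:min}, $\CS$ is
renamable iff $\emptyset\notin H$. In that case start with the set of all
atoms and go through them once, deleting an atom whenever the remainder is
still a transversal. An atom that cannot be deleted at its turn cannot be
deleted from a smaller set either. So these $n$ scans of $H$ produce a minimal
transversal, which is an admissible renaming. This proves~(b).

For Horn and \OCC\ the clauses of $\KS$ are Krom. By induction so are those
of~$H$, since a conclusion of~\eqref{eq:hyper} from Krom premises has at most
$|D|+k\le2$ atoms. Hence $|H|\le h=1+n+\binom n2$. We compute $H$ in at
most $h+1$ rounds, each trying at most $|\KS|\,h^2$ instances
of~\eqref{eq:hyper}. Saturation and extraction therefore take polynomial
time, which proves~(c).%
\footnote{To list \emph{all} admissible renamings, fix the predicate symbols
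one after another by adding unit clauses, and use the test to discard
unsatisfiable branches. Unit clauses are Krom, so for Horn and \OCC\ the
delay between two outputs is polynomial.}

\end{document}
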